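# On the size of convex reformulations of convex abs-quadratic pricing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active signature methods minimize convex piecewise quadratic functions in their original nonsmooth form. The usual alternative is to add variables and call a standard convex or mixed-integer convex solver. We show that this alternative can require models of superpolynomial size. We construct strongly convex, continuously differentiable abs-quadratic functions of $N$ prices on a box. They contain $O(N^2)$ non-nested absolute values, each depending on the gap between two prices, and they satisfy the linear independence kink qualification. Every linear, convex quadratic, second-order cone or exponential cone model that reproduces such a function within additive error 1 has size $\exp(\Omega(N^{1/24}))$. The bound holds for arbitrary convex constraints that each depend on at most $N^{1/24}$ linear forms. A mixed-integer model with polynomially many such constraints needs $\Omega(N^{1/24}/\log N)$ integer variables. Semidefinite constraints of large order are not covered. The proof also gives lower bounds for a convex quartic polynomial, for Schatten norms and for input convex neural networks.

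**Keywords** Abs-quadratic form · Extended formulation · Mixed-integer convex optimization · Pricing · Convex polynomial

## 1 Introduction and survey

Revenue is price times demand, so piecewise linear demand leads to a piecewise quadratic objective. Kannan, Kreimeier and Walther (2025) write such objectives in abs-quadratic form, extending the abs-linear form of Griewank (2013). They adapt the active signature method of Griewank and Walther (2019) to this class. Their convergence theorem for the resulting method, QCASM, assumes a convex objective on a compact feasible set and the linear independence kink qualification (LIKQ).

**Reformulations** Their case for a dedicated method rests on two observations. The natural slack variable model loses convexity, and the exact big-$M$ model needs a binary variable for each kink. These observations concern two particular models. They leave open whether every convex abs-quadratic function has some other small convex model. If it did, the convex case could be handed to existing solvers.

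There are reasons to expect such a model. Convex quadratic functions have very small linear approximations (Ben-Tal and Nemirovski 2001). Convex sums of non-nested absolute values have linear models of linear size. Sun (1992) reduced an important class of convex piecewise quadratic functions on boxes to separable form.

**Known lower bounds** The factorization method of Yannakakis (1991), extended to cones by Gouveia et al. (2013), has produced tractable convex sets without small linear models. Examples are the matching polytope (Rothvoß 2017) and certain spectrahedra (Braun et al. 2015). Closest to our work is Fawzi (2021), who used hypercontractivity, following Klartag and Regev (2011), to bound polyhedral approximations of the semidefinite cone. Song and Parrilo (2023) treated approximations by smaller semidefinite cones. Cevallos et al. (2018) transferred linear bounds to mixed-integer models.

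These hard sets are described by exponentially many inequalities or by eigenvalues. To our knowledge, no superpolynomial bound was known for a convex polynomial of fixed degree, or for a convex piecewise quadratic function with polynomially many non-nested kinks.

**Contributions:** We answer the reformulation question negatively for all models built from convex constraints of small dimension.

- **A hard convex quartic.** The polynomial $\operatorname{tr}((X^\top X)^2)$ has no small approximate model of this kind, even with integer variables (Proposition 3.3 and Corollary 3.4). This step adapts Fawzi's test of the slack matrix and the flatness argument of Cevallos et al.
- **A reduction that preserves convexity.** We turn this quartic into a function whose kinks involve only gaps between two prices. Convexity must hold on the whole box, including points where the auxiliary variables are far from their intended values. Lemma 3.5 achieves this with an identity for three-term progressions. The outcome is the main result, Theorem 3.6, whose functions satisfy the hypotheses of the QCASM convergence theorem.
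- **A threshold.** If each kink of such a function involves only one price, a convex quadratic model of linear size exists (Lemma 2.4). Two prices per kink already force size $\exp(N^{\Omega(1)})$.

Section 2 defines the functions and the models. Section 3 proves the lower bound, Sect. 4 derives consequences, and Sect. 5 concludes.

## 2 Problem formulation

### 2.1 Gap functions

Let $y_i$ be the deviation of the price of product $i$ from the fixed price of a reference product $0$. Thus $y_0=0$. The feasible set is the box $\mathcal D=[-12,12]^N$.

**Definition 2.1 (gap function)** A *gap function* with $s$ kinks has the form

$$f(y)=Q(y)+\sum_{j=1}^s w_j\,z_j|z_j|,\qquad z_j=y_{u_j}-y_{v_j}-\kappa_j. \tag{1}$$

Here $Q$ is a quadratic polynomial, $u_j\ne v_j$ belong to $\{0,\dots,N\}$, and $w_j,\kappa_j\in\mathbb R$.

Gap functions are continuously differentiable. With the additional switching variables $z_{s+j}=1+|z_j|$, which never vanish, (1) is an abs-quadratic form in the sense of Kannan et al. (2025, Definition 3.3). LIKQ holds at $y$ if the gradients of the vanishing $z_j$ and of the active bounds are linearly independent.

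Strictly convex gap functions are, up to a linear term, negative revenues of demand systems that obey the law of demand.

**Lemma 2.2** *Let $f$ be a gap function that is strictly convex on $\mathcal D$, and set $p_i=13+y_i$ for $i=0,\dots,N$. For each intercept vector $a\in\mathbb R^{N+1}$ there is a continuous piecewise linear demand $d$, with kinks only where some $z_j=0$, such that*

$$-p^\top d(p)=f(y)-a^\top p,\qquad (d(p)-d(p'))^\top(p-p')<0$$

*for all distinct feasible $p,p'$. The demand is positive if all entries of $a$ are large.*

*Proof* Substitute $y_i=p_i-p_0$ in (1), and homogenize $Q$ and the $z_j$ using $p_0/13=1$. This gives a $C^1$ function $\hat f(p)$ that is positively homogeneous of degree two. Put $d=a-\frac12\nabla\hat f$. The first claim is Euler's identity. The second follows from strict convexity, since $p_0=p_0'$. Positivity follows because $\nabla\hat f$ is bounded on the feasible set. $\square$

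### 2.2 Reformulations

**Definition 2.3 (formulation, reformulation)** Let $k\ge1$ and $m,b\ge0$. A set $\mathcal K$ has an *$(m,k,b)$-formulation* if it consists of all $x$ for which some real vector $w$ and some $\nu\in\mathbb Z^b$ satisfy a given system of linear equations in $(x,w,\nu)$ together with

$$\pi_j(x,w,\nu)\in C_j,\qquad j=1,\dots,m.$$

Each $\pi_j$ is an affine map into $\mathbb R^k$, and each $C_j\subseteq\mathbb R^k$ is an arbitrary convex set.

An *$\alpha$-reformulation* of a function $f$ on a box $\mathcal B$ is a formulation of a set $\mathcal K\subseteq\mathcal B\times\mathbb R$ such that

$$\bigl|\inf\{t:(x,t)\in\mathcal K\}-f(x)\bigr|\le\alpha\qquad\text{for all }x\in\mathcal B.$$

A reformulation reproduces the objective function. It therefore remains valid when a linear term is added, for instance when demand intercepts change. There is no restriction on its coefficients, its number of equations or its number of continuous variables.

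Linear inequalities have $k=1$. A convex quadratic objective splits into constraints $u_i^2\le t_i$ with $k=2$. A second-order cone splits into linearly many cones with $k=3$. Exponential and three-dimensional power cones also have $k=3$. A semidefinite constraint of order $r$ has $k=r(r+1)/2$.

We measure size by

$$L=\log(m+2)+b\log(b+2).$$

### 2.3 Two cases with small models

The next lemma locates the hard instances. Part (a) is folklore, and part (b) is a special case of the reduction of Sun (1992).

**Lemma 2.4** *Let $f$ be convex on $\mathcal D$.*

*(a) If $f$ is an affine function plus $\sum_{j\le s}w_j|z_j|$ with arbitrary affine $z_j$, then it has an exact linear reformulation of size $O(N+s)$.*

*(b) If $f$ is a gap function with all $v_j=0$, then it has an exact convex quadratic reformulation of size $O(N+s)$.*

*Proof* (a) Merge terms with the same kink hyperplane, and absorb those that are affine on $\mathcal D$. Convexity along a short segment crossing only hyperplane $j$ gives $w_j\ge0$. Now replace $|z_j|$ by a variable $t_j\ge\pm z_j$.

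(b) Write $f=Q+\sum_i\varphi_i(y_i)$, and let $\gamma_i$ be the least value of $\varphi_i''$ on its pieces in $[-12,12]$. These minima are attained simultaneously on an open subset of $\mathcal D$. Hence $Q+\frac12\sum_i\gamma_iy_i^2$ is convex, as is each $\psi(t)=\varphi_i(t)-\frac12\gamma_it^2$. If the breakpoints of $\psi$ are $-12=t_0<\dots<t_l=12$, then

$$\psi(t)=\psi(t_0)+\min\Bigl\{\sum_j\bigl(\psi(t_{j-1}+u_j)-\psi(t_{j-1})\bigr):\ 0\le u_j\le t_j-t_{j-1},\ \sum_ju_j=t-t_0\Bigr\}.$$

This is a convex quadratic program. $\square$

## 3 Lower bound approach

We first show that every small formulation decomposes a slack matrix into few nonnegative matrices of low rank. We then rule out such a decomposition for a convex quartic. Finally, we convert the quartic into a gap function.

### 3.1 Notation and tools

We write $|\cdot|$ for the Euclidean and Frobenius norms. The Schatten norm $\|X\|_{S_p}$ is the $\ell_p$ norm of the singular values of $X$. For functions on a finite set, expectations and the norms $\|\cdot\|_q$ refer to the uniform distribution. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. The constant $c>0$ may change from line to line.

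We use two published results.

- **Hypercontractivity** (O'Donnell 2014, Theorem 9.21). A polynomial $g$ of degree at most two on $\{\pm1\}^r$ satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.
- **Flatness** (Kannan and Lovász 1988). There is a constant $\omega$ such that every compact convex set in $\mathbb R^j$ without integer points has lattice width at most $\omega j^2$. The lattice width is the infimum, over nonzero $u\in\mathbb Z^j$, of the length of the range of $u^\top x$ on the set.

### 3.2 A convex quartic without small models

**Lemma 3.1** *Let $\mathcal K$ have an $(m,k,b)$-formulation, and let $\mathcal X\subseteq\mathcal K$ be finite and nonempty. Let $\mathcal C=-\mathcal C$ be a nonempty finite set of linear functionals with*

$$h=\sup\{\ell(x):x\in\mathcal K,\ \ell\in\mathcal C\}<\infty.$$

*Then the matrix $(2h-\ell(x))_{x\in\mathcal X,\ell\in\mathcal C}$ is a sum of $\exp(O(L))$ entrywise nonnegative matrices, each of rank at most $k+1$.*

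*Proof* Choose a feasible witness $(x,w_x,\nu_x)$ for each $x\in\mathcal X$. Replace each $C_j$ by the convex hull of the images of the witnesses under $\pi_j$. Add $b$ constraints that confine each $\nu_i$ to a bounded interval containing its witness values. Dropping integrality now gives a polyhedron $\mathcal P$ that contains all witnesses. Every point of $\mathcal P$ with integer $\nu$ projects into $\mathcal K$.

A recession direction of $\mathcal P$ leaves $\nu$ unchanged, so moving a witness along it preserves feasibility. Since $h<\infty$ and $\mathcal C=-\mathcal C$, every $\ell\in\mathcal C$ vanishes on such directions. The seminorm $\sigma(x)=\max_{\ell\in\mathcal C}\ell(x)$ therefore attains a maximum on every nonempty affine slice of $\mathcal P$.

*Removing the integer variables.* We branch recursively, starting from $\Lambda=\mathbb Z^b$. For an affine sublattice $\Lambda$ of rank $j$, let $\mathcal P_\Lambda$ be the slice on which $\nu\in\operatorname{aff}\Lambda$. Let $Z$ be its projection onto $\nu$, which is a polytope. Empty slices are discarded.

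If $j\ge1$ and $Z$ has lattice width less than $5\omega j^2$ with respect to $\Lambda$, we branch on the at most $5\omega j^2+1$ lattice hyperplanes of a thin direction that meet $Z$. Otherwise $\Lambda$ is a leaf. There are at most $(5\omega b^2+1)^b$ leaves, and each witness reaches exactly one.

We claim that $\sigma\le2h$ on every leaf. This is clear for $j=0$. For $j\ge1$, let $\zeta\in\mathcal P_\Lambda$ attain the maximum $h_\Lambda$ of $\sigma$. The set $\frac34\nu(\zeta)+\frac14Z$ has lattice width greater than $\omega j^2$, so it meets $\Lambda$. Thus $\frac34\zeta+\frac14\zeta'$ has integer $\nu$ for some $\zeta'\in\mathcal P_\Lambda$. The triangle inequality gives $h\ge\frac34h_\Lambda-\frac14h_\Lambda$, which proves the claim.

*Decomposing the slack.* Fix a leaf and $\ell\in\mathcal C$. Apply the affine Farkas lemma to the valid inequality $\ell\le2h$, and group the multipliers by constraint. On the affine space given by the equations of the leaf, we obtain

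$$2h-\ell(x)=\phi_0^\ell+\sum_{j=1}^{m+b}\phi_j^\ell\bigl(\pi_j(x,w,\nu)\bigr).$$

Here $\phi_0^\ell\ge0$ is a constant, and $\phi_j^\ell$ is affine and nonnegative on the $j$th constraint polytope.

Evaluate each term at the witnesses of this leaf, and set all other rows to zero. Each resulting matrix is nonnegative and has rank at most $k+1$. Over all leaves, there are at most $(m+b+1)(5\omega b^2+1)^b=\exp(O(L))$ terms. $\square$

Let $A\in\{\pm1\}^{n\times n}$ and $\xi,\eta\in\{\pm1\}^n$ be independent and uniform. Put

$$W(A;\xi,\eta)=\xi^\top A\eta.$$

We regard functions of $(A;\xi,\eta)$ as matrices with rows $A$ and columns $(\xi,\eta)$.

**Lemma 3.2** *Let $q\ge2$ be an even integer and $q'=q/(q-1)$. Every such matrix $S$ of rank at most $r$ satisfies*

$$|\mathbb E[SW]|\le2q\sqrt{r+q}\;\|S\|_{q'}.$$

*Proof* The matrices $T_A=\mathbb E_{\xi,\eta}[S(A;\xi,\eta)\,\xi\eta^\top]$ depend linearly on the rows of $S$. They therefore lie in a subspace of dimension at most $r$. Let $P$ be the orthogonal projection onto it.

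If $|B|=1$, then $\|\xi^\top B\eta\|_2=1$. Hölder's inequality and hypercontractivity give $\langle T_A,B\rangle\le q\|S(A;\cdot)\|_{q'}$. Hence $|T_A|\le q\|S(A;\cdot)\|_{q'}$, and

$$|\mathbb E[SW]|=|\mathbb E\langle T_A,PA\rangle|\le q\,\|S\|_{q'}\,(\mathbb E|PA|^q)^{1/q}.$$

Let $G$ be a standard Gaussian matrix with sign pattern $A$. Then $\mathbb E[G\mid A]=\sqrt{2/\pi}\,A$. Jensen's inequality and the moments of the chi-squared distribution yield

$$\mathbb E|PA|^q\le(\pi/2)^{q/2}\,\mathbb E|PG|^q\le(\pi/2)^{q/2}\,r(r+2)\cdots(r+q-2).$$

The right side is at most $(2\sqrt{r+q})^q$. $\square$

**Proposition 3.3** *Let $\mathcal A=-\mathcal A$ be a set of at least half of all sign matrices, and let $\mathcal R=\{\xi\eta^\top:\xi,\eta\in\{\pm1\}^n\}$. Let $(\mathcal X,\mathcal C)$ be $(\mathcal A,\mathcal R)$ or $(\mathcal R,\mathcal A)$. If $\mathcal K\supseteq\mathcal X$ has an $(m,k,b)$-formulation, then*

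$$\sup_{X\in\mathcal K,\;B\in\mathcal C}\langle B,X\rangle\ \ge\ \frac{c\,n^2}{L\sqrt{k+L}}.$$

*Proof* We may assume that the supremum $h$ is finite. Put $S=\mathbf 1_{\mathcal A}(A)\,(2h-W)$. By symmetry, $|W|\le h$ for $A\in\mathcal A$, so $0\le S\le3h$. Lemma 3.1 gives $S=S_1+\dots+S_M$, where the $S_j$ are nonnegative of rank at most $k+1$ and $\log M=O(L)$.

For each fixed $A$, the variable $W$ has mean zero and second moment $n^2$. Therefore $\mathbb E[SW]\le-n^2/2$.

Choose an even $q\ge2$ with $\log M\le q=O(L)$. Since the $S_j$ are nonnegative,

$$\sum_j\|S_j\|_{q'}\le M^{1/q}\Bigl(\mathbb E\sum_jS_j^{q'}\Bigr)^{1/q'}\le e\,\|S\|_{q'}\le3eh.$$

Applying Lemma 3.2 to each $S_j$ gives $n^2/2\le6e\,h\,q\sqrt{k+1+q}$. $\square$

We apply this to the quartic

$$F(X)=n^{-3}\|X\|_{S_4}^4=n^{-3}\sum_{i,i',j,j'}X_{ij}X_{ij'}X_{i'j}X_{i'j'}. \tag{2}$$

It is convex, being a multiple of the fourth power of a norm.

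**Corollary 3.4** *If $\mathcal K$ has an $(m,k,b)$-formulation and contains every sign matrix $A$ with $F(A)\le4$, then*

$$\sup_{\mathcal K}F\ge\frac{c\,n}{L^4(k+L)^2}.$$

*Consequently, every $\alpha$-reformulation of $F$ on $[-1,1]^{n\times n}$ satisfies*

$$L^4(k+L)^2\ge\frac{c\,n}{\alpha+1}. \tag{3}$$

*Proof* For a random sign matrix, a monomial in (2) has mean one if $i=i'$ or $j=j'$, and mean zero otherwise. Thus $\mathbb EF(A)\le2$, and at least half of all sign matrices satisfy $F\le4$. The first claim follows from Proposition 3.3, because $|\xi^\top X\eta|\le n\|X\|_{S_4}$ gives $F(X)\ge n^{-7}(\xi^\top X\eta)^4$.

For the second claim, add the constraint $t\le\alpha+5$ and project onto $X$. This changes $L$ by at most a constant factor. The resulting set contains the required sign matrices, and $F\le2\alpha+5$ on it. $\square$

### 3.3 Description of the construction

Each monomial of $F$ must be replaced by fourth powers of gaps. Write $\Pi(x)=x_1x_2x_3x_4$ and $\epsilon_v=(-1)^{v_1+\dots+v_4}$. We start from the polarization identity

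$$\Pi(x)=\frac1{24}\sum_{v\in\{0,1\}^4}\epsilon_v\,(v^\top x)^4.$$

One could introduce variables $y_v$ and penalize $(y_v-v^\top x)^2$. This alone does not preserve convexity. Where the $y_v$ have the wrong values, negative curvature may appear in directions along which the penalty is constant. We need a term that supplies curvature in those directions and vanishes when the $y_v$ are correct.

**The gadget** Let $\Gamma=\{-1,0,1,2,3\}^4$, and consider vectors $y\in\mathbb R^\Gamma$ with $y_0=0$. For $x\in\mathbb R^4$, define $\hat x\in\mathbb R^\Gamma$ by $\hat x_v=v^\top x$. For $\lambda>0$, put

$$R(y)=\sum_{v,g}\Bigl[8(y_{v+g}-y_v)^4+8(y_v-y_{v-g})^4-(y_{v+g}-y_{v-g})^4\Bigr],$$

$$\Psi(y)=\frac1{24}\sum_{v\in\{0,1\}^4}\epsilon_v\,(y_v-y_0)^4+\lambda R(y).$$

The sum in $R$ runs over all $(v,g)$ with $v,\,v+g,\,v-g\in\Gamma$. Let $e_1,\dots,e_4$ be the unit vectors.

**Lemma 3.5** *We have $\Psi(\hat x)=\Pi(x)$ for all $x$. Moreover, there is an integer constant $C_0\ge1$ with the following property. If $y\in[-12,12]^\Gamma$, $y_0=0$ and $x=(y_{e_1},\dots,y_{e_4})$, then*

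$$\Psi''(y)[\hat h,\hat h]\ \ge\ \Pi''(x)[h,h]-\frac{C_0}{\lambda}|h|^2\qquad\text{for all }h\in\mathbb R^4.$$

*Proof* At $y=\hat x$, each bracket in $R$ equals $(8+8-16)(g^\top x)^4=0$. This proves the first claim.

Write $\Delta_g(v)=y_{v+g}-2y_v+y_{v-g}$. In one bracket of $R$, put $\theta=y_{v+g}-y_v$ and $\theta'=y_v-y_{v-g}$. Both have derivative $g^\top h$ in direction $\hat h$. The second derivative of the bracket is therefore

$$(g^\top h)^2\bigl(96\theta^2+96\theta'^2-48(\theta+\theta')^2\bigr)=48(g^\top h)^2\Delta_g(v)^2.$$

Hence

$$R''(y)[\hat h,\hat h]=48E,\qquad E=\sum_{v,g}(g^\top h)^2\Delta_g(v)^2. \tag{4}$$

We show that $E$ controls the errors $y_v-v^\top x$, whatever the direction $h\ne0$. Let $H=\max_i|h_i|$, and choose $e\in\{e_1,\dots,e_4\}$ with $|e^\top h|=H$. We claim that

$$H|\Delta_g(v)|\le3\sqrt E\qquad\text{whenever }v,\ v\pm g\in\{0,1,2\}^4. \tag{5}$$

If $|g^\top h|\ge H/2$, this is immediate from (4). Otherwise $|(g\pm e)^\top h|\ge H/2$, and we use the identity

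$$2\Delta_g(v)=\Delta_{g+e}(v)+\Delta_{g-e}(v)-\Delta_e(v+g)-\Delta_e(v-g).$$

All points involved lie in $\Gamma$. Thus $2H|\Delta_g(v)|\le(2+2+1+1)\sqrt E$, which proves (5).

For $u,u'\in\{0,1\}^4$ with disjoint supports,

$$2(y_{u+u'}-y_u-y_{u'})=\Delta_u(u)+\Delta_{u'}(u')-\Delta_{u-u'}(u+u').$$

Estimate (5) applies to all three terms. Every nonzero $v\in\{0,1\}^4$ arises from unit vectors by at most three such additions. Therefore

$$H\,|y_v-v^\top x|\le14\sqrt E\qquad\text{for }v\in\{0,1\}^4.$$

For these $v$, we also have $|y_v+v^\top x|\le60$ and $|v^\top h|\le4H$. With an absolute constant $C_1$, it follows that

$$\begin{aligned}\Psi''(y)[\hat h,\hat h]-\Pi''(x)[h,h]&=\frac12\sum_{v\in\{0,1\}^4}\epsilon_v\bigl(y_v^2-(v^\top x)^2\bigr)(v^\top h)^2+48\lambda E\\&\ge-C_1H\sqrt E+48\lambda E\ \ge\ -\frac{C_1^2H^2}{192\lambda}.\end{aligned}$$

Since $H\le|h|$, the proof is complete. $\square$

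We can now prove the main result.

**Theorem 3.6 (convex gap functions without small reformulations)** *For every $n\ge2$, one can construct in time polynomial in $n$ a gap function $f_n$ with rational coefficients, $N=n^2+620n^4$ variables and $s=O(N^2)$ kinks that has the following properties.*

*(i) It is strongly convex on $\mathcal D$. The Hessians of its pieces in $\mathcal D$ have eigenvalues between $\Omega(n^{-4})$ and $O(n^6)$.*

*(ii) LIKQ holds at every point of $\mathcal D$.*

*(iii) Every $\alpha$-reformulation of $f_n$ on $\mathcal D$ with parameters $(m,k,b)$ satisfies (3). In particular, if $\alpha\le1$ and $k\le N^{1/24}$, then*

$$\log(m+2)+b\log(b+2)=\Omega(N^{1/24}).$$

*Proof* **Variables.** For each of the $n^4$ tuples $\tau=(i,i',j,j')$, let

$$x^\tau=(X_{ij},X_{ij'},X_{i'j},X_{i'j'}).$$

Form a vector $y^\tau\in\mathbb R^\Gamma$ with $y^\tau_0=0$, with $y^\tau_{e_l}=x^\tau_l$ for $l=1,\dots,4$, and with 620 new variables in the remaining positions. The vector $y\in\mathbb R^N$ consists of $X$ and all new variables.

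Let $Y:\mathbb R^{n\times n}\to\mathbb R^N$ be the linear map that keeps $X$ and sets $y^\tau_v=v^\top x^\tau$. It maps sign matrices into $\mathcal D$. Each entry of $X$ occupies $4n^2$ positions among the $x^\tau$, so

$$\sum_\tau|x^\tau|^2=4n^2|X|^2,\qquad\sum_\tau|y^\tau|^2\le4n^2|y|^2,\qquad|Y(X)|\le O(n)|X|. \tag{6}$$

**A convex polynomial in gaps.** Take $\lambda=4C_0n$ and put $G_0(y)=n^{-3}\sum_\tau\Psi(y^\tau)$. Then $G_0(Y(X))=F(X)$.

After deleting gaps that vanish identically, we can write $G_0(y)=\sum_lc_l\,g_l(y)^4$ with $O(n^4)$ gaps $g_l(y)=y_u-y_v$. Each $\tau$ contributes $O(1)$ terms with coefficients $O(n^{-2})$. By (6),

$$\sum_l|c_l|\,g_l(d)^2\le O(1)\,|d|^2\qquad\text{for all }d\in\mathbb R^N. \tag{7}$$

In particular, the Hessian of $G_0$ has norm $O(1)$ on $\mathcal D$.

For every $y\in\mathcal D$ with matrix part $X$, and every matrix $U$, Lemma 3.5 and (6) give

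$$G_0''(y)[Y(U),Y(U)]\ \ge\ F''(X)[U,U]-n^{-2}|U|^2\ \ge\ -n^{-2}|U|^2. \tag{8}$$

The last step uses the convexity of $F$. Now define

$$G(y)=G_0(y)+n^{-2}|X|^2+K\,|y-Y(X)|^2.$$

Write an arbitrary direction as $d=Y(U)+d'$, where $U$ is the matrix part of $d$. By (6)–(8),

$$G''(y)[d,d]\ge n^{-2}|U|^2-O(n)\,|U|\,|d'|+\bigl(2K-O(1)\bigr)|d'|^2.$$

Choose $K$ as a sufficiently large integer constant times $n^4$. Then

$$G''(y)[d,d]\ge\tfrac12n^{-2}|U|^2+|d'|^2\ge\mu|d|^2,\qquad\mu=\Omega(n^{-4}).$$

Since $|d'|\le O(n)|d|$, the Hessian of $G$ has norm $O(n^6)$ on $\mathcal D$.

**Passing to quadratic pieces.** Let $1/\delta$ be a sufficiently large integer constant times $n^4$. For each gap $g_l$, take its own copy of the grid $\delta\mathbb Z\cap[-25,25]$. Number all these points consecutively by $j=1,\dots,s$, so that $s=O(n^8)=O(N^2)$. Let $\kappa_j$ be the $j$th point plus $\delta3^{-j}$.

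Define a $C^1$ function $\varphi_l$ by $\varphi_l(0)=\varphi_l'(0)=0$ and $\varphi_l''(t)=12\kappa^2$, where $\kappa$ is the last knot of $g_l$ to the left of $t$. On $[-24,24]$ we have $|\varphi_l''(t)-12t^2|=O(\delta)$. On this interval, $\varphi_l$ is a quadratic polynomial plus a linear combination of the functions $(t-\kappa_j)|t-\kappa_j|$.

Obtain $f_n$ from $G$ by replacing each $g_l(y)^4$ with $\varphi_l(g_l(y))$. This is a gap function, and its coefficients are rationals computable in polynomial time.

By (7), the Hessian of $f_n-G$ has norm $O(\delta)$ on each piece in $\mathcal D$. The difference is $C^1$, and it vanishes at the origin together with its gradient. Also $|y|^2=O(n^4)$ on $\mathcal D$. Our choice of $\delta$ therefore makes the Hessian error at most $\mu/2$ and gives

$$|f_n-G|\le1\quad\text{on }\mathcal D. \tag{9}$$

A $C^1$ piecewise quadratic function whose Hessians are all at least $(\mu/2)I$ is strongly convex. This proves (i).

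**LIKQ.** At a point of $\mathcal D$, represent each vanishing $z_j$ by an edge between $u_j$ and $v_j$. Represent each active bound on $y_i$ by an edge between $i$ and $0$. If the active gradients are dependent, this multigraph has a cycle. The bounds alone form a star, so the cycle contains a kink.

Summing the gaps around the cycle shows that a nonempty signed sum of distinct $\kappa_j$ is an integer. After division by $\delta$, the corresponding signed sum of the numbers $3^{-j}$ is also an integer. But that sum is nonzero and smaller than $1/2$ in absolute value. This contradiction proves (ii).

**The lower bound.** Given an $\alpha$-reformulation of $f_n$, add the equations $y=Y(X)$ and the inequality $t\le\alpha+7$. Let $\mathcal K$ be the projection onto $X$. It has an $(m+1,k,b)$-formulation. Recall that $G(Y(X))=F(X)+n^{-2}|X|^2$.

If $A$ is a sign matrix with $F(A)\le4$, then (9) gives $f_n(Y(A))\le6$. Hence $A\in\mathcal K$. Conversely, every $X\in\mathcal K$ satisfies $Y(X)\in\mathcal D$ and

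$$F(X)\le f_n(Y(X))+1\le2\alpha+8.$$

Corollary 3.4 now yields (3). If $\alpha\le1$ and $k\le N^{1/24}=O(n^{1/6})$, then (3) forces $L=\Omega(n^{1/6})$. This proves (iii). $\square$

## 4 Consequences

### 4.1 Revenue maximization

**Corollary 4.1** *For infinitely many $N$, there is a pricing problem with $N$ free prices, price bounds only, and positive, strictly monotone, piecewise linear demand with $O(N^2)$ kinks, whose revenue is strongly concave and has the following properties.*

*(a) Every linear, convex quadratic, second-order cone or exponential cone $1$-reformulation of the negative revenue has size $\exp(\Omega(N^{1/24}))$.*

*(b) Every mixed-integer $1$-reformulation of these types with polynomial size has $\Omega(N^{1/24}/\log N)$ integer variables.*

*(c) Every semidefinite $1$-reformulation with polynomially many blocks and no integer variables has a block of order $\Omega(N^{1/16}/\log N)$.*

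*Proof* Apply Lemma 2.2 to $f_n$. The linear term is absorbed by an affine change of $t$. Parts (a) and (b) follow from (3) with $k=3$. In (c), we have $L=O(\log n)$, so (3) gives $k=\Omega(n^{1/2}/\log^2n)$. Blocks of order $r$ have $k\le r^2$. $\square$

*Remark* These problems are tractable in their original form. By Theorem 3.6(i), the projected gradient method reduces the error by a factor $\varepsilon$ in $O(n^{10}\log(1/\varepsilon))$ steps. The obstruction lies entirely in the reformulation.

The demands have cross-price effects. The corollary makes no claim about the own-price instances used in the experiments of Kannan et al. (2025).

### 4.2 Schatten norms

Let $\mathcal B_p$ be the unit ball of the Schatten $p$-norm on $\mathbb R^{n\times n}$. A Frobenius ball approximates it within the factor $n^{|1/2-1/p|}$. Among continuous formulations of polynomial size and bounded $k$, this is optimal up to $O(\log^{3/2}n)$.

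**Corollary 4.2** *Let $1\le p\le\infty$. If $\mathcal B_p\subseteq\mathcal K\subseteq\gamma\mathcal B_p$ and $\mathcal K$ has an $(m,k,b)$-formulation, then*

$$\gamma\ge\frac{c\,n^{|1/2-1/p|}}{L\sqrt{k+L}}.$$

*Proof* For some constant $C$, at least half of all sign matrices have operator norm at most $C\sqrt n$ (Vershynin 2018, Theorem 4.4.5). Let $\mathcal A$ be the set of these matrices.

For $p\ge2$, the set $Cn^{1/2+1/p}\mathcal K$ contains $\mathcal A$. Its inner products with $\mathcal R$ are at most $C\gamma n^{3/2+1/p}$. For $p\le2$, the set $n\mathcal K$ contains $\mathcal R$. Its inner products with $\mathcal A$ are at most $C\gamma n^{5/2-1/p}$. In both cases, Proposition 3.3 gives the claim. $\square$

### 4.3 Input convex neural networks

An input convex network (Amos et al. 2017) has convex nondecreasing scalar activations and nonnegative weights on all edges leaving hidden neurons. Hertrich and Loho (2024) used extension complexity to bound the size of piecewise linear networks of this kind. Our functions separate input convex networks of any depth from unrestricted networks with one hidden layer.

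**Corollary 4.3** *The function $f_n$, which is convex on $\mathcal D$, is computed exactly by one hidden layer of $O(N^2)$ neurons with activation $\max(t,0)^2$. Every input convex network that approximates $f_n$ within 1 on $\mathcal D$ has $\exp(\Omega(N^{1/24}))$ neurons.*

*Proof* We have $z|z|=\max(z,0)^2-\max(-z,0)^2$ and $z^2=\max(z,0)^2+\max(-z,0)^2$. The polynomial $Q$ is a linear combination of $O(N^2)$ squares of affine functions. This proves the first claim.

In an input convex network, relax each neuron equation $u=\psi(v)$ to $u\ge\psi(v)$. This is a convex constraint with $k=2$. By monotonicity, the least feasible output is the value of the network. Adding the $N$ bounds gives a $1$-reformulation, and Theorem 3.6 applies. $\square$

## 5 Conclusion

Convexity of an abs-quadratic objective does not guarantee a small model built from convex constraints of small dimension. This remains true under differentiability, strong convexity and LIKQ, and with kinks only in gaps between two prices. Allowing a constant error or few integer variables does not remove the obstruction. Methods that work directly with the abs-quadratic form therefore accept convex inputs that linear, quadratic and second-order cone models cannot express at polynomial size.

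Three questions remain open. The exponent $1/24$ has not been optimized. We give no iteration bound for QCASM on these instances. Finally, the argument does not extend to semidefinite constraints of unrestricted order, since $\|X\|_{S_4}^4=\min\{|Z|^2:Z\succeq X^\top X\}$. A lower bound for such models would need a different starting function.
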